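\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\Rn}{\mathbb{R}^{n}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\bfv}{\mathbf{v}}
\newcommand{\bfw}{\mathbf{w}}
\newcommand{\us}{\mathbf{u}^{\ast}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[1]{\left\langle#1\right\rangle}

\begin{document}

\title{A Short Proof of the Complexity Bound for Strongly Convex Optimization with Locally $\alpha$-H\"older Continuous Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Kelley, and Wang showed that gradient descent with a fixed stepsize comes within distance $\varepsilon$ of the minimizer of a strongly convex function in $O(\log(\varepsilon^{-1})\varepsilon^{2\alpha-2})$ iterations when the gradient is locally $\alpha$-H\"older continuous. We prove their bound in a few lines, with the same stepsize and the same constant, and from every initial point. One subdivision of a line segment replaces their gradient flow, its discretization error, and their localization argument.
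\end{abstract}

\section{Introduction}

Consider a continuously differentiable function $f:\Rn\to\mathbb{R}$ that is $\mu$-strongly convex for some $\mu>0$, so that, in the Euclidean norm,
\begin{equation}\label{eq:sc}
f(\bfv)\ge f(\bfu)+\ip{\nabla f(\bfu),\bfv-\bfu}+\frac{\mu}{2}\norm{\bfv-\bfu}^2
\qquad(\bfu,\bfv\in\Rn).
\end{equation}
Such a function has a unique minimizer $\us$, and $\nabla f(\us)=0$. We ask how many steps of the gradient descent method
\begin{equation}\label{eq:gd}
\bfu_{k+1}=\bfu_k-\tau\nabla f(\bfu_k),
\end{equation}
with a fixed stepsize $\tau>0$, are needed to bring the error $r_k=\norm{\bfu_k-\us}$ down to $\varepsilon$. The smoothness class is that of Chen, Kelley, and Wang \cite{CKW25}.

\begin{definition}
For $\alpha\in(0,1]$ and $\beta,\delta>0$, the class $\cH(\alpha,\beta,\delta)$ of \emph{locally $\alpha$-H\"older continuous} maps consists of those $g:\Rn\to\Rn$ with
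\[
\norm{g(\bfu)-g(\bfv)}\le\beta\norm{\bfu-\bfv}^{\alpha}
\qquad\text{whenever }\norm{\bfu-\bfv}\le\delta .
\]
\end{definition}

For Lipschitz gradients, $O(\log(\varepsilon^{-1}))$ steps suffice \cite{Nesterov18}. Methods for globally H\"older continuous gradients were analyzed by Devolder et al.\ \cite{DGN14} and Nesterov \cite{Nesterov15}. For $\nabla f\in\cH(\alpha,\beta,\delta)$, the main result of \cite{CKW25} is the bound $O(\log(\varepsilon^{-1})\varepsilon^{2\alpha-2})$, which is obtained in two stages. If $r_0\le\delta$, an induction keeps the iterates in the ball of radius $\delta$ about $\us$, where the H\"older inequality gives a contraction \cite[Theorem 3]{CKW25}. To reach that ball from an arbitrary point, the iteration is compared with the gradient flow. This requires existence, uniqueness, and decay of the flow, followed by local and global error estimates for the Euler scheme \cite[Sections 2--4]{CKW25}. The same authors later treated constrained problems whose objective is a sum of terms with H\"older continuous gradients \cite{CKW26}. Using the inexact oracle of \cite{DGN14}, they allowed a larger fixed stepsize, of order $\varepsilon^{2(1-\alpha)/(1+\alpha)}$ with $\alpha$ the smallest exponent.

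Our contribution is a proof in one stage. A map in $\cH(\alpha,\beta,\delta)$ obeys a Lipschitz inequality with constant $\beta\varepsilon^{\alpha-1}$ for \emph{all} pairs of points at least $\varepsilon$ apart, however distant they are. Until the method succeeds, $\bfu_k$ and $\us$ form such a pair. The textbook Lipschitz estimate therefore applies from the first step, and there is no ball to reach or to stay in. The complete proof consists of Lemma~\ref{le:large} and the paragraph after Theorem~\ref{thm:main}. Section~\ref{sec:larger}, on which that proof does not depend, obtains the larger stepsize from the same lemma.

Both ingredients are classical. That uniformly continuous maps on convex sets are Lipschitz for large distances is usually attributed to Corson and Klee \cite{CK63}; see \cite[Chapter 1]{BL00}. The contraction estimate goes back to Zarantonello \cite{Zarantonello60}. It is known to need inequalities only between the iterate and the minimizer \cite{GIGM22}, and it is also the central step of \cite[Theorem 3]{CKW25}. What we add is the observation that subdivision extends this estimate to every point with error at least $\varepsilon$, at no cost in the constant.

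The following example shows where the Lipschitz inequality holds and where it fails.

\begin{example}
Let $0<\alpha<1$ and $f(u)=\frac{\mu}{2}u^2+\frac{1}{1+\alpha}|u|^{1+\alpha}$ on $\mathbb{R}$. Then $u^\ast=0$ and $f'\in\cH(\alpha,\mu+2,1)$. The quotient $|f'(u)|/|u|=\mu+|u|^{\alpha-1}$ is unbounded near $0$, and for any $\tau<2/\mu$ the iteration \eqref{eq:gd} has the cycle $\pm(\tau/(2-\mu\tau))^{1/(1-\alpha)}$. On the whole set $|u|\ge\varepsilon$, however, the quotient is at most $\mu+\varepsilon^{\alpha-1}$.
\end{example}

\section{Lipschitz Continuity at Large Distances}

This section contains the only auxiliary result that we need.

\begin{lemma}\label{le:large}
Let $g\in\cH(\alpha,\beta,\delta)$ and $0<h\le\delta/2$. Then
\[
\norm{g(\bfu)-g(\bfv)}\le\beta h^{\alpha-1}\norm{\bfu-\bfv}
\qquad\text{whenever }\norm{\bfu-\bfv}\ge h .
\]
\end{lemma}

\begin{proof}
Cut the segment from $\bfu$ to $\bfv$ into $m=\lfloor\norm{\bfu-\bfv}/h\rfloor\ge1$ equal pieces. Their length $\ell$ satisfies $h\le\ell<2h\le\delta$, so the H\"older inequality holds on each piece. Summing over the pieces gives
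\[
\norm{g(\bfu)-g(\bfv)}\le m\beta\ell^{\alpha}=\beta\ell^{\alpha-1}\norm{\bfu-\bfv}\le\beta h^{\alpha-1}\norm{\bfu-\bfv}. \qedhere
\]
\end{proof}

\section{The Main Complexity Result}

We work under the hypotheses of \cite{CKW25}.

\begin{assumption}\label{asp}
The function $f$ is continuously differentiable and satisfies \eqref{eq:sc}, and $\nabla f\in\cH(\alpha,\beta,\delta)$.
\end{assumption}

Adding \eqref{eq:sc} for the pairs $(\bfu,\us)$ and $(\us,\bfu)$ gives the usual inequality
\begin{equation}\label{eq:mono}
\ip{\nabla f(\bfu),\bfu-\us}\ge\mu\norm{\bfu-\us}^2 .
\end{equation}
From now on we suppose that $r_0>\varepsilon$, since otherwise no iteration is needed.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{asp} hold, let $0<\varepsilon\le\delta/2$, and take $\tau=\mu\beta^{-2}\varepsilon^{2-2\alpha}$. From any initial point $\bfu_0$, method \eqref{eq:gd} produces an iterate with $\norm{\bfu_k-\us}\le\varepsilon$ for some
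\[
k\le K=\left\lceil\frac{2\beta^2}{\mu^2}\log\left(\frac{\norm{\bfu_0-\us}}{\varepsilon}\right)\varepsilon^{2\alpha-2}\right\rceil .
\]
\end{theorem}

\begin{proof}
Put $L=\beta\varepsilon^{\alpha-1}$, so that $\tau=\mu/L^2$ and $\mu\tau K\ge2\log(r_0/\varepsilon)$. If $r_k>\varepsilon$, Lemma~\ref{le:large} with $h=\varepsilon$ gives $\norm{\nabla f(\bfu_k)}=\norm{\nabla f(\bfu_k)-\nabla f(\us)}\le Lr_k$. Hence, by \eqref{eq:mono},
\[
r_{k+1}^2=\norm{\bfu_k-\us-\tau\nabla f(\bfu_k)}^2
\le(1-2\mu\tau+\tau^2L^2)\,r_k^2=(1-\mu\tau)\,r_k^2\le e^{-\mu\tau}r_k^2 .
\]
So either $r_k\le\varepsilon$ for some $k<K$, or $r_K^2\le e^{-\mu\tau K}r_0^2\le\varepsilon^2$.
\end{proof}

Theorem~\ref{thm:main} is \cite[Theorem 3]{CKW25} with the same stepsize and iteration count. The hypothesis $r_0\le\delta$ has been removed, and the requirement that $\varepsilon$ be sufficiently small has become $\varepsilon\le\delta/2$.

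For initial points with $r_0\le\delta$, the original argument is already short, and ours only exchanges its induction for Lemma~\ref{le:large}. The saving lies in the bound for a general initial point. There the same three lines also replace Lemmas 1 and 2, Theorems 1 and 2, and Corollary 1 of \cite{CKW25}, and no preliminary run of the method is required. Unlike the inexact oracle approach, the proof uses no descent inequality and no upper estimate of function values.

\section{A Complexity Result for Larger Stepsizes}\label{sec:larger}

Lemma~\ref{le:large} also yields, under Assumption~\ref{asp}, the order of stepsize found in \cite{CKW26}. The exponent is theirs, and we do not treat their constraints. Our argument bounds the growth of $f$ from $\us$ alone, as in Grimmer \cite{Grimmer19}. It evaluates this bound at $\us+\tau\nabla f(\bfu_k)$, which is the device behind the basic inequality of Goujaud et al.\ \cite[Theorem 2.6]{GTD22} for convex functions with a quadratic upper bound.

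\begin{theorem}\label{thm:larger}
Let Assumption~\ref{asp} hold, and let $\varepsilon>0$ be so small that $h=(\mu\varepsilon^2/\beta)^{1/(1+\alpha)}\le\delta/2$. If $0<\tau\le h^{1-\alpha}/\beta$, then from any initial point method \eqref{eq:gd} satisfies $\norm{\bfu_k-\us}\le\varepsilon$ for every
\[
k\ge\frac{1}{\mu\tau}\log\left(\frac{2\norm{\bfu_0-\us}}{\varepsilon}\right).
\]
For the largest such $\tau$, the threshold is $O(\log(\varepsilon^{-1})\varepsilon^{2(\alpha-1)/(1+\alpha)})$.
\end{theorem}

\begin{proof}
Translate so that $\us=0$ and $f(0)=0$. Put $L=\beta h^{\alpha-1}$, so that $\tau L\le1$ and $Lh^2=\mu\varepsilon^2$. We have
\[
\norm{\nabla f(\bfw)}\le L\max\{\norm{\bfw},h\}\qquad(\bfw\in\Rn),
\]
by Lemma~\ref{le:large} if $\norm{\bfw}\ge h$ and by the H\"older inequality otherwise. Comparison with \eqref{eq:mono} at a point of norm $h$ shows that $\mu\le L$, so $\mu\tau\le1$. Integration along the segment from $0$ to $\bfw$ gives
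\begin{equation}\label{eq:growth}
2\tau f(\bfw)\le2\tau L\int_0^{\norm{\bfw}}\max\{t,h\}\,\mathrm{d}t
\le\tau L\bigl(\norm{\bfw}^2+h^2\bigr)\le\norm{\bfw}^2+\mu\tau\varepsilon^2 .
\end{equation}
Now take $\bfw=\tau\nabla f(\bfu_k)$, so that $\bfu_k=\bfu_{k+1}+\bfw$. We apply \eqref{eq:sc} to the pair $(\bfu_k,\bfw)$, and then use \eqref{eq:growth} and $f(\bfu_k)\ge\mu r_k^2/2$:
\begin{align*}
r_k^2&=r_{k+1}^2+\norm{\bfw}^2+2\tau\ip{\nabla f(\bfu_k),\bfu_k-\bfw}\\
&\ge(1+\mu\tau)r_{k+1}^2+\norm{\bfw}^2+2\tau f(\bfu_k)-2\tau f(\bfw)\\
&\ge(1+\mu\tau)r_{k+1}^2+\mu\tau r_k^2-\mu\tau\varepsilon^2 .
\end{align*}
With $q=(1-\mu\tau)/(1+\mu\tau)\in[0,e^{-2\mu\tau}]$, this reads $r_{k+1}^2\le qr_k^2+(1-q)\varepsilon^2/2$. Therefore $r_k^2\le e^{-2\mu\tau k}r_0^2+\varepsilon^2/2$ for all $k$, and the right side is at most $3\varepsilon^2/4$ in the stated range.
\end{proof}

The other complexity bound of \cite{CKW25}, their Corollary 1, follows with its constants unchanged. There $M$ bounds the gradient along the flow, whereas here it may be any positive number.

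\begin{corollary}
Let Assumption~\ref{asp} hold, fix $M>0$, and take $\tau=M^{-1}(\mu\varepsilon/(2\beta))^{1/\alpha}$. For all sufficiently small $\varepsilon>0$, method \eqref{eq:gd} satisfies $\norm{\bfu_k-\us}\le\varepsilon$ at
\[
k=\left\lceil2^{1/\alpha}\mu^{-1-1/\alpha}\beta^{1/\alpha}M\log\left(\frac{2\norm{\bfu_0-\us}}{\varepsilon}\right)\varepsilon^{-1/\alpha}\right\rceil .
\]
\end{corollary}

\begin{proof}
Since $1/\alpha>2(1-\alpha)/(1+\alpha)$, this stepsize is admissible in Theorem~\ref{thm:larger} for small $\varepsilon$. The displayed number is $\lceil(\mu\tau)^{-1}\log(2r_0/\varepsilon)\rceil$.
\end{proof}

\section{Conclusion}

Until gradient descent reaches accuracy $\varepsilon$, a locally $\alpha$-H\"older continuous gradient acts between the iterate and the minimizer like a Lipschitz gradient with constant $L=\beta\varepsilon^{\alpha-1}$. The bound of Chen, Kelley, and Wang is the classical count $2(L/\mu)^2\log(r_0/\varepsilon)$ for this $L$, and it holds from every initial point. Applying the same subdivision at the scale $(\mu\varepsilon^2/\beta)^{1/(1+\alpha)}$ gives their later, smaller exponent for unconstrained problems.

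\end{document}
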